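# The Error Exponent of the Gaussian Broadcast Channel near Capacity and at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the two-receiver scalar Gaussian broadcast channel with private messages, unequal noise variances and a power constraint on every codeword, we prove a sphere-packing bound that holds for all codes. The bound meets the exponent of superposition coding, and thus determines the reliability function, near every boundary point of the capacity region at which both rates are positive. It also determines the reliability function down to the critical rates when the weaker receiver's SNR and the ratio of the noise variances are large, provided that the stronger receiver's share of the power is comparable to the larger noise variance. The converse shows that, in a random basis and after a subdivision of negligible rate, every code has Gaussian conditional types. It does not use the entropy power inequality.

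## I. Introduction

A transmitter of power $s^2$ sends independent messages to two receivers with Gaussian noises of variances $\sigma_1^2<\sigma_2^2$. By the results of Cover [3] and Bergmans [4], the capacity region is the union over $p\in[0,s^2]$ of the rectangles

$$
R_1\le C_1^0(p)\triangleq\tfrac12\ln\Big(1+\frac{p}{\sigma_1^2}\Big),\qquad
R_2\le C_2^0(p)\triangleq\tfrac12\ln\Big(1+\frac{s^2-p}{\sigma_2^2+p}\Big). \tag{1}
$$

It is attained by superposition. The second message selects a cloud center of power $s^2-p$, and the first selects a satellite of power $p$. Our subject is the best exponential decay of the error probabilities inside this region.

For one receiver, Shannon [2] found the exponent between the critical rate and capacity. Tridenski and Somekh-Baruch [1] recovered his converse by a method of types, in which the Gaussian channel is replaced by a Gaussian test channel with another gain and variance. They also observed that codewords must have asymptotically Gaussian types in order to attain the bound.

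For two receivers, the superposition exponents were developed by Gallager [5], Körner and Sgarro [6], Kaspi and Merhav [7], and Averbuch and Merhav [8]. For the Gaussian channel, Weng, Pradhan and Anastasopoulos [9] gave inner and outer bounds on the exponent pairs, Fong and Tan [10] proved the strong converse, and Tuninetti *et al.* [11] gave second-order bounds. To our knowledge, no matching converse on the error exponent is known near a boundary point of (1) with two positive rates. Bounds that reduce the problem to one receiver with the full power do not even vanish there.

The difficulty is the following. A converse must show that the satellites disturb the weaker receiver. The entropy power inequality bounds this disturbance in terms of the *rate* $R_1$. A positive exponent, however, forces the satellites to use more power than their rate requires. One must show that the weaker receiver perceives all of this power as Gaussian noise, however the code is built.

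We do so by turning the Gaussian types of [1] from a property of optimal codes into a property of all codes. We read the codewords in a random orthonormal basis, one short block at a time. Before each block, we divide the remaining candidates into classes, each described by a center and a radius. Naming the classes costs negligible rate. Within a class, the next block carries as much information through Gaussian noise as a Gaussian vector of the same power.

There are two contributions. The first is an outer bound valid for all pairs of positive exponents (Theorem 1). The second is its tightness in the two regimes described in the abstract (Theorems 2 and 3). In those regimes the reliability function is

$$
E(R_1,R_2)=\max_{0\le p\le s^2}\ \min\big\{E_{sp}(R_1;\,p,0,\sigma_1^2),\ E_{sp}(R_2;\,s^2-p,p,\sigma_2^2)\big\}, \tag{2}
$$

where $E_{sp}$ is an explicit extension of Shannon's exponent, defined in Section III.

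Several ingredients have precedents. The change of measure is Haroutunian's [12]. The greedy subdivision is a Euclidean version of the density-restoring partition of Göös, Pitassi and Watson [13], and it serves the same purpose as Eldan's measure decompositions [14]. The near-Gaussianity of random projections goes back to Sudakov and to Diaconis and Freedman [15]. Our second-moment computation follows Reeves [16], and Reeves and Pfister [17] applied such results sequentially. The direct part is Gallager's random coding argument.

Sections II and III contain the system and the definitions, and Section IV the main results. Section V develops the method of types, which Section VI uses to prove a converse lemma. Section VII treats superposition codes. The Appendix verifies the tightness condition.

## Notation

Logarithms are natural. Vectors are in boldface, and $\mathbf Z$, with or without subscripts, is a standard Gaussian vector. Entropy, differential entropy and mutual information are $H(\cdot)$, $h(\cdot)$ and $I(\cdot\,;\cdot)$. The norm of a matrix is its operator norm. A *uniform $m$-frame* of a Euclidean space is a random matrix of $m$ orthonormal rows in that space, with a rotation-invariant law. The index $j\in\{1,2\}$ refers to a receiver.

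## II. Communication system

The messages $J_1,J_2$ are independent, and $J_j$ is uniform on a set of size $\lceil e^{nR_j}\rceil$, where $R_j>0$. The encoder sends $\mathbf X=\mathbf x(J_1,J_2)\in\mathbb R^n$, and every codeword satisfies $\|\mathbf x\|^2\le ns^2$. Receiver $j$ observes

$$
\mathbf Y_j=\mathbf X+\sigma_j\mathbf Z_j,\qquad 0<\sigma_1<\sigma_2,
$$

and applies a measurable decoder $g_j$. Its error probability is $P_{e,j}=\Pr\{g_j(\mathbf Y_j)\ne J_j\}$.

The pair $(R_1,R_2)$ is *$(E_1,E_2)$-achievable* if some sequence of codes has

$$
\liminf_{n\to\infty}\,-\tfrac1n\ln P_{e,j}\ge E_j,\qquad j=1,2.
$$

The *reliability function* $E(R_1,R_2)$ is the supremum of those $E$ for which the pair is $(E,E)$-achievable. It is the best exponent of the probability that at least one receiver errs.

## III. Definitions

A *layer* is a triple $(u,p,\sigma^2)$ of a signal power $u\ge0$, an interference power $p\ge0$ and a noise variance. For $k\in[0,1]$, let $\ell\ge1$ be the solution of

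$$
(\ell-1)(\sigma^2+\ell p)=k(1-k)u. \tag{3}
$$

For a signal value $\xi$ and an interference value $\zeta$, the true channel $w(y\,|\,\xi,\zeta)$ and the test channel $v(y\,|\,\xi,\zeta)$ are the densities of

$$
\mathcal N(\xi+\zeta,\ \sigma^2)\qquad\text{and}\qquad \mathcal N(k\xi+\ell\zeta,\ \ell\sigma^2).
$$

Feed the test channel with independent $U\sim\mathcal N(0,u)$ and $V\sim\mathcal N(0,p)$. The variance of its output $Y$ given $U$, and its total variance, are

$$
B\triangleq\ell(\sigma^2+\ell p),\qquad A\triangleq k^2u+B=\sigma^2+ku+\ell p.
$$

We define the average divergence of $v$ from $w$, the information between $U$ and $Y$, and a slope:

$$
D\triangleq\frac{(1-k)^2u+(\ell-1)^2p}{2\sigma^2}+\frac{\ell-1-\ln\ell}{2},\qquad
I\triangleq\tfrac12\ln\frac AB,\qquad
\rho\triangleq\frac{(1-k)A}{k\sigma^2}. \tag{4}
$$

The information density between $U$ and $Y$ is

$$
\imath(\xi,y)\triangleq I-\frac{(y-k\xi)^2}{2B}+\frac{y^2}{2A}.
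$$

**Lemma 1 (Properties of the test channel).** *Let $u>0$ and $0<k<1$. There is a function $Q(\xi,\zeta)$, equal to a constant plus a quadratic form, such that*

$$
w(y\,|\,\xi,\zeta)\,e^{-\rho\,\imath(\xi,y)}=e^{-Q(\xi,\zeta)}\,v(y\,|\,\xi,\zeta),\qquad \mathbb E\,Q(U,V)=D+\rho I. \tag{5}
$$

*Under any variation of $(k,u,p)$, with $\ell$ given by (3),*

$$
dD+\rho\,dI=\frac{(1-k)\,du-(\ell-1)\,dp}{2\sigma^2}. \tag{6}
$$

*Moreover $\partial D/\partial k<0$, $\ \partial I/\partial k>0$, and $2D\le\rho$.*

*Proof:* By (3), $(1-k)A=(1-k/\ell)B$. Therefore

$$
\frac{\rho\sigma^2}{A}=\frac1k-1,\qquad \frac{\rho\sigma^2}{B}=\frac1k-\frac1\ell. \tag{7}
$$

By (7), the coefficients of $y^2$ and $y$ in $\ln w-\rho\,\imath$ are $-1/(2\ell\sigma^2)$ and $(k\xi+\ell\zeta)/(\ell\sigma^2)$, the same as in $\ln v$. So $Q=\ln(v/w)+\rho\,\imath$ does not depend on $y$. Averaging it under the test channel gives (5).

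Next regard $k$, $\ell$ and the noise variance of the test channel as three free parameters, with $\rho$ held fixed. By (7), the three partial derivatives of $D+\rho I$ vanish. The partial derivatives in $u$ and $p$ are

$$
\frac{(1-k)^2}{2\sigma^2}+\frac{\rho k^2}{2A}=\frac{1-k}{2\sigma^2},\qquad
\frac{(\ell-1)^2}{2\sigma^2}+\frac{\rho\ell^2}{2}\Big(\frac1A-\frac1B\Big)=-\frac{\ell-1}{2\sigma^2}.
$$

This is (6). Finally, (3) gives

$$
2D=\frac{(1-k)u-(\ell-1)p}{\sigma^2}-\ln\ell\ \le\ \frac{(1-k)u}{\sigma^2}\ \le\ \rho,
$$

$$
2\frac{\partial D}{\partial k}=-\frac{u}{\sigma^2}\Big[1+(1-2k)\,\frac{\sigma^2+\ell p}{\ell\,(\sigma^2+(2\ell-1)p)}\Big].
$$

The last fraction lies in $(0,1]$, so $\partial D/\partial k<0$. Then $\partial I/\partial k>0$ by (6). $\square$

As $k$ goes from $0$ to $1$, the divergence $D$ falls from $u/(2\sigma^2)$ to $0$, and $I$ rises from $0$ to $\frac12\ln(1+u/(\sigma^2+p))$. Let $E_{sp}(R;u,p,\sigma^2)$ be the value of $D$ at which $I=R$, and let it be zero for larger $R$. For $p=0$ this is Shannon's exponent in the parametric form of [1, Prop. 1]. As there, $\rho$ is the magnitude of the slope of $E_{sp}$, and the value $\rho=1$ marks the critical rate.

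Now fix $E_1,E_2>0$. With each $p\in[0,s^2]$ we associate two layers:

$$
(p,\,0,\,\sigma_1^2)\ \text{ for receiver 1},\qquad (s^2-p,\,p,\,\sigma_2^2)\ \text{ for receiver 2}.
$$

In layer $j$, choose $k$ so that $D=E_j$. If there is no such $k$, choose $k=0$. We put $\rho=\infty$ when $k=0$. In all cases $D\le E_j$. Denote the resulting values of $k,\ell,\rho,A,B,I$ by $k_j(p),\ell_j(p),\rho_j(p),A_j(p),B_j(p),C_j(p)$.

Given the cloud center, the two test channels show the satellite through noises of variances

$$
t_1(p)\triangleq\ell_1\sigma_1^2/k_1^2\in(0,\infty],\qquad t_2(p)\triangleq\sigma_2^2/\ell_2.
$$

Thus $C_1(p)=\frac12\ln(1+p/t_1)$. We also put

$$
\overline C_1(p)\triangleq\tfrac12\ln\Big(1+\frac{p}{\min\{t_1,t_2\}}\Big).
$$

## IV. Main results

The first theorem rests on Lemma 4 of Section VI.

**Theorem 1 (Sphere-packing bound).** *Let $E_1,E_2>0$. If $(R_1,R_2)$ is $(E_1,E_2)$-achievable, then for every $\mu>0$*

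$$
\mu R_1+R_2\ \le\ \sup_{0\le q\le s^2}\big\{\mu\,\overline C_1(q)+C_2(q)\big\}. \tag{8}
$$

*Proof:* For each $\delta>0$, Lemma 4 provides a random variable $\hat p\in[0,s^2]$ with

$$
\mu R_1+R_2\le\mathbb E\big[\mu\,\overline C_1(\hat p)+C_2(\hat p)\big]+(1+\mu)\delta.
$$

Bound the expectation by the supremum and let $\delta\to0$. $\square$

The second theorem rests on Lemma 6 of Section VII and Lemma 7 of the Appendix.

**Theorem 2 (Exact exponents).** *Let $E_1,E_2>0$ and $R_j=C_j(p)$. Assume one of the following.*

*(a) Near capacity: $p$ lies in a compact interval $\mathcal P\subset(0,s^2)$ and $E_1,E_2<E_0$, where $E_0>0$ depends only on $\mathcal P$ and the channel.*

*(b) High rates: $p/\sigma_2^2$ lies in a compact interval $\mathcal P\subset(0,\infty)$, and both $s^2/\sigma_2^2$ and $\sigma_2^2/\sigma_1^2$ exceed a constant depending only on $\mathcal P$. In addition, $E_1\le E_2$ and $\rho_1(p),\rho_2(p)<1$.*

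*Then $(R_1,R_2)$ is $(E_1,E_2)$-achievable, and none of the four numbers $R_1,R_2,E_1,E_2$ can be increased while the other three are kept.*

*Proof:* Achievability is Lemma 6. By Lemma 7 there is $\mu>0$ such that

$$
\mu\,\overline C_1(q)+C_2(q)\le\mu\,C_1(p)+C_2(p)\qquad\text{for all }q\in[0,s^2]. \tag{9}
$$

In case (b) the lemma applies because $E_j\le\rho_j/2<1/2$. By (8) and (9), neither rate can be increased.

If one exponent could be increased, it could be increased by so little that Lemma 7 still applies. The corresponding $C_j(p)$ would then decrease strictly by Lemma 1, while the other would not change. So $(R_1,R_2)$ would violate (8) and (9) for the new exponents. $\square$

**Theorem 3 (Reliability function).** *Let $0<p^*<s^2$. Formula (2) holds at all interior points of the capacity region that are sufficiently close to $(C_1^0(p^*),C_2^0(p^*))$. It also holds at the rate pairs of Theorem 2(b) with $E_1=E_2$.*

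*Proof:* Let $e_1(p)$ and $e_2(p)$ be the two terms in (2). For an interior point, define $p_1<p_2$ by $C_j^0(p_j)=R_j$. By (6) with $dI=0$, the function $e_1$ is zero up to $p_1$ and strictly increasing afterwards. Likewise $e_2$ is strictly decreasing up to $p_2$ and zero afterwards.

Hence the maximum in (2) is attained at the unique $p\in(p_1,p_2)$ with $e_1(p)=e_2(p)$. If both $E_j$ equal this common value, then $R_j=C_j(p)$. As the rates approach the given boundary point, $p\to p^*$ and the common value tends to zero. Both assertions now follow from Theorem 2. $\square$

*Remark 1:* Condition (9) is a maximization in one variable and can be tested for any channel. Whenever it holds for some $\mu>0$, with $E_1\le E_2$ and $\rho_1(p),\rho_2(p)<1$, Theorem 1 and Lemma 6 show that $(C_1(p),C_2(p))$ is achievable and that neither rate can be increased. We make no claim of tightness in the remaining cases.

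*Remark 2:* Expanding (3) and (4) at $k=1$ gives $C_j=C_j^0-\sqrt{2\mathsf V_jE_j}+O(E_j)$, where a layer has

$$
\mathsf V=\frac{\sigma^2u\,\big[2(\sigma^2+p)^2+u(\sigma^2+2p)\big]}{2(\sigma^2+p)^2(\sigma^2+p+u)^2}.
$$

These are the dispersions of superposition coding on the power shell (cf. [11]). By Theorem 2(a), they give the optimal back-off from (1) as the exponents tend to zero. The regime of fixed error probabilities is not covered.

## V. Method of types

Call a finitely valued random vector $\mathbf V$ *$(\epsilon,r)$-spread* if $\|\mathbf V\|\le r$ and, for all $a>0$ and all unit vectors $\mathbf e$,

$$
\Pr\{\|\mathbf V\|^2\le r^2-a^2\}\le e^{-\epsilon a^2},\qquad
\Pr\{\langle\mathbf V,\mathbf e\rangle\ge a\}\le e^{-\epsilon a^2}. \tag{10}
$$

In particular, whatever the dimension,

$$
\mathbb E\big[r^2-\|\mathbf V\|^2\big]\le1/\epsilon,\qquad \mathbb E\langle\mathbf V,\mathbf e\rangle^2\le2/\epsilon. \tag{11}
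$$

### Cost of naming a class

The next lemma takes the place of a bound on the number of types.

**Lemma 2 (Partition into spread classes).** *Let $\epsilon>0$, and let $\mathbf X$ take finitely many values in a closed ball of radius $r_0$. These values can be partitioned into classes $\gamma$, each with a center $\mathbf c_\gamma$ in its convex hull and a radius $r_\gamma\le r_0$, with two properties. Given that the class $G$ of $\mathbf X$ equals $\gamma$, the vector $\mathbf X-\mathbf c_\gamma$ is $(\epsilon,r_\gamma)$-spread. Moreover,*

$$
H(G)\le1+\epsilon\,\mathbb E\big[r_0^2-r_G^2\big]. \tag{12}
$$

*Proof:* Let $r(S)$ be the radius of the smallest closed ball containing a finite set $S$. The center of this ball lies in the convex hull of $S$.

Let $T_1$ be the support of $\mathbf X$. As long as $T_\gamma$ is nonempty, choose a nonempty $S_\gamma\subseteq T_\gamma$ that maximizes $\ln\Pr(S)-\epsilon\,r(S)^2$, and put $T_{\gamma+1}=T_\gamma\setminus S_\gamma$. Let $\mathbf c_\gamma$ and $r_\gamma$ be the center and radius of the smallest ball containing $S_\gamma$.

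Comparing $S_\gamma$ with $T_\gamma$ gives

$$
-\ln\Pr(S_\gamma)\le-\ln\Pr(T_\gamma)+\epsilon(r_0^2-r_\gamma^2).
$$

Since $-\sum_\gamma\Pr(S_\gamma)\ln\Pr(T_\gamma)\le-\int_0^1\ln x\,dx=1$, we obtain (12).

Comparing $S_\gamma$ with a nonempty subset $S$ gives $\Pr(S\,|\,S_\gamma)\le\exp\{-\epsilon(r_\gamma^2-r(S)^2)\}$. Each event in (10) lies in a ball of squared radius $r_\gamma^2-a^2$. For the second event this holds because $\|\mathbf v\|\le r_\gamma$ and $\langle\mathbf v,\mathbf e\rangle\ge a$ imply $\|\mathbf v-a\mathbf e\|^2\le r_\gamma^2-a^2$. This proves (10). $\square$

### A random block of a class is Gaussian

**Lemma 3 (Information in a random block).** *For all $\epsilon,\delta,p_{\max},t_{\min}>0$ there is $\eta\in(0,1)$ with the following property. Let $1/\eta\le m\le\eta N$ and $t\ge t_{\min}$. Let $\mathbf V\in\mathbb R^N$ be $(\epsilon,r)$-spread, with $p\triangleq r^2/N\le p_{\max}$. If $\Pi$ is a uniform $m$-frame and $\mathbf V,\Pi,\mathbf Z$ are independent, then*

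$$
I\big(\mathbf V;\ \Pi\mathbf V+\sqrt t\,\mathbf Z\ \big|\ \Pi\big)\ \ge\ m\Big[\tfrac12\ln\Big(1+\frac pt\Big)-\delta\Big].
$$

*Proof:* Let $\Gamma$ be an $m\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. We may take $\Pi=(\Gamma\Gamma^{\mathsf T})^{-1/2}\Gamma$. By [18, Thm. II.13], $\Pr\{\|\Gamma\|>1+\sqrt{m/N}+x\}\le e^{-Nx^2/2}$ for $x>0$. So $\|\Gamma\|\le\beta\triangleq1+2\sqrt{m/N}$ outside an event of probability at most $e^{-m/2}$.

Put $t'=\beta^2t$ and $\widetilde{\mathbf Y}=\Gamma\mathbf V+\sqrt{t'}\,\mathbf Z$. When $\|\Gamma\|\le\beta$, this observation can be simulated from $\Pi\mathbf V+\sqrt t\,\mathbf Z$: multiply by $(\Gamma\Gamma^{\mathsf T})^{1/2}$ and add independent Gaussian noise of covariance $t(\beta^2\mathrm{Id}-\Gamma\Gamma^{\mathsf T})$.

For any fixed $\Gamma$, the information in $\widetilde{\mathbf Y}$ is at most $\mathbb E[\|\Gamma\mathbf V\|^2\,|\,\Gamma]/(2t')$. Also $\mathbb E\|\Gamma\mathbf V\|^4\le3m^2p^2$. The Cauchy–Schwarz inequality on the exceptional event therefore gives

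$$
I(\mathbf V;\Pi\mathbf V+\sqrt t\,\mathbf Z\,|\,\Pi)\ \ge\ h(\widetilde{\mathbf Y}\,|\,\Gamma)-\frac m2\ln(2\pi et')-\frac{mp}{t}\,e^{-m/4}. \tag{13}
$$

Let $f_\Gamma$ be the density of $\widetilde{\mathbf Y}$ given $\Gamma$. Let $\phi$ be the density of $\mathcal N(0,\omega\,\mathrm{Id})$ on $\mathbb R^m$, with $\omega=p+t'$. By Jensen's inequality and (11),

$$
h(\widetilde{\mathbf Y}\,|\,\Gamma)=-\mathbb E\ln\phi(\widetilde{\mathbf Y})-\mathbb E\ln\frac{f_\Gamma}{\phi}(\widetilde{\mathbf Y})
\ \ge\ \frac m2\ln(2\pi e\omega)-\frac{m}{2\omega\epsilon N}-\ln\mathbb E\!\int\frac{f_\Gamma^2}{\phi}. \tag{14}
$$

Take an independent copy $\mathbf V'$, and put $\alpha=\|\mathbf V\|^2/N$, $\alpha'=\|\mathbf V'\|^2/N$ and $\gamma=\langle\mathbf V,\mathbf V'\rangle/N$. Given the two vectors, the rows of $\Gamma$ with independent noises produce $m$ independent Gaussian pairs, with variances $t'+\alpha$, $t'+\alpha'$ and covariance $\gamma$. Dividing their density on the diagonal by $\phi$ and integrating, we find

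$$
\mathbb E\!\int\frac{f_\Gamma^2}{\phi}
=\mathbb E\Bigg[\Bigg(\frac{\omega}{\sqrt{(\omega-\gamma)^2-(p-\alpha)(p-\alpha')}}\Bigg)^{\!m}\,\Bigg]
\le\mathbb E\Big[\Big(\frac{\omega}{\omega-\kappa}\Big)^{m}\Big],
$$

where $\kappa\triangleq\gamma+\sqrt{(p-\alpha)(p-\alpha')}$. By the Cauchy–Schwarz inequality, $\kappa\le p$.

Let $0<\tau<\min\{p_{\max},t_{\min}/2\}$. By (10),

$$
\Pr\{\kappa>2\tau\}\le\Pr\{\gamma>\tau\}+2\Pr\{p-\alpha>\tau\}\le3e^{-\epsilon N\tau^2/p_{\max}}.
$$

Consequently

$$
\mathbb E\!\int\frac{f_\Gamma^2}{\phi}\le\Big(1-\frac{2\tau}{t_{\min}}\Big)^{-m}+3\Big(1+\frac{p_{\max}}{t_{\min}}\Big)^{m}e^{-\epsilon N\tau^2/p_{\max}}.
$$

Choose $\tau$ so that the first term is at most $e^{m\delta/2}$. For small $\eta$ the second term is at most $3$, so the sum is at most $4e^{m\delta/2}$.

Insert this in (14) and (13), and use $\frac12\ln(1+p/t')\ge\frac12\ln(1+p/t)-\ln\beta$. The remaining error terms, divided by $m$, tend to zero uniformly as $\eta\to0$. $\square$

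## VI. Converse lemma

**Lemma 4 (Reduction to Gaussian layers).** *Let $(R_1,R_2)$ be $(E_1,E_2)$-achievable, with $E_1,E_2>0$. For every $\delta>0$ there is a finitely valued random variable $\hat p\in[0,s^2]$ such that*

$$
R_1\le\mathbb E\,\overline C_1(\hat p)+\delta,\qquad R_2\le\mathbb E\,C_2(\hat p)+\delta.
$$

*Proof:* By appending one coordinate, which the decoders ignore, we may assume that $\|\mathbf x\|^2=ns^2$ for all codewords. This changes neither the limiting rates nor the exponents.

By (3), $1\le\ell_j\le1+s^2/(4\sigma_j^2)$. So $t_1$ and $t_2$ have a positive lower bound $t_{\min}$ that depends only on the channel. Fix $\epsilon\in(0,1)$. Take $\eta$ from Lemma 3, with tolerance $\epsilon$ and $p_{\max}=s^2/\epsilon$. Fix an integer $L\ge1/(\epsilon\eta)$ and put $m=\lfloor(1-\epsilon)n/L\rfloor$. All limits below are taken as $n\to\infty$ with $\epsilon$ and $L$ fixed.

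Let $O$ be a Haar-distributed orthogonal matrix, independent of the messages. Split its rows into blocks $O_1,\dots,O_L$ of $m$ rows each and a last block $O_{L+1}$. Let $\mathcal V_i$ be the orthogonal complement of the rows of $O_1,\dots,O_{i-1}$. Its dimension $N_i$ is at least $\epsilon n$, so $m\le\eta N_i$.

*Step 1: The test experiment.* We generate the outputs in stages. The history before the first stage is $\mathcal H_1=J_2$, and $r_0=s\sqrt n$.

At stage $i\le L$, let $\mathbf X_i$ be the projection of $\mathbf X$ on $\mathcal V_i$. Given $\mathcal H_i$, it takes finitely many values. These lie in a ball of radius $r_{i-1}$, because the history contains the previous class and projection does not increase distances.

Apply Lemma 2 to this conditional law. We obtain a class index $G_i$, a center $\mathbf c_i$ and a radius $r_i\le r_{i-1}$. Ties in that lemma are broken by a fixed ordering of the sets of messages, so all these objects are measurable. Put

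$$
\mathbf V_i=\mathbf X_i-\mathbf c_i,\qquad p_i=r_i^2/N_i\le s^2/\epsilon,
$$

and let $\hat p_i$ be a point of $\{0,s^2/n,2s^2/n,\dots,s^2\}$ nearest to $p_i$.

Given the messages and everything generated so far, $O_i$ is a uniform $m$-frame of $\mathcal V_i$. Write $\mathbf a_i=O_i\mathbf c_i$ and $\mathbf b_i=O_i\mathbf V_i$, so that $O_i\mathbf X=\mathbf a_i+\mathbf b_i$. With the parameters evaluated at $\hat p_i$, generate

$$
\mathbf Y_{1,i}=\mathbf a_i+k_1\mathbf b_i+\sqrt{\ell_1}\,\sigma_1\mathbf Z_{1,i},\qquad
\mathbf Y_{2,i}=k_2\mathbf a_i+\ell_2\mathbf b_i+\sqrt{\ell_2}\,\sigma_2\mathbf Z_{2,i}. \tag{15}
$$

Given $(\mathcal H_i,G_i,O_i)$, the output $\mathbf Y_{j,i}$ is equivalent to $\mathbf b_i+\sqrt{t_j}\,\mathbf Z_{j,i}$, or is pure noise if $t_j=\infty$. We give the two fresh noise vectors the coordinatewise correlation $\sqrt{\min_jt_j/\max_jt_j}$. Then the noisier observation is a physically degraded version of the other. The new history is

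$$
\mathcal H_{i+1}=(\mathcal H_i,G_i,O_i,\mathbf Y_{1,i},\mathbf Y_{2,i}).
$$

The last block passes through the true channels: $\mathbf Y_{j,L+1}=O_{L+1}\mathbf X+\sigma_j\mathbf Z_{j,L+1}$. Decoder $j$ is applied to $\mathbf Y_j=\sum_iO_i^{\mathsf T}\mathbf Y_{j,i}$.

*Step 2: Second moments of a block.* For fixed $\mathbf x,\mathbf x'\in\mathbb R^N$ and a uniform $m$-frame $\Pi$, the variable $\langle\Pi\mathbf x,\Pi\mathbf x'\rangle/m$ has mean $\langle\mathbf x,\mathbf x'\rangle/N$. Its standard deviation is at most a constant times $\|\mathbf x\|\|\mathbf x'\|/(N\sqrt m)$.

The norms of $\mathbf c_i$ and $\mathbf V_i$ are at most $s\sqrt n$. Together with (11), this shows that $\|\mathbf b_i\|^2/m-p_i$ and $\langle\mathbf a_i,\mathbf b_i\rangle/m$ tend to zero in probability.

Unconditionally, $O_i$ is a uniform frame of $\mathbb R^n$ independent of $\mathbf X$. Hence $\|\mathbf a_i+\mathbf b_i\|^2/m\to s^2$ in probability. Since $\|\mathbf a_i\|^2\ge0$, it follows that $p_i\le s^2+o(1)$ in probability. Therefore

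$$
p_i-\hat p_i\to0,\qquad
\frac{\|\mathbf b_i\|^2}{m}-\hat p_i\to0,\qquad
\frac{\|\mathbf a_i\|^2}{m}-(s^2-\hat p_i)\to0,\qquad
\frac{\langle\mathbf a_i,\mathbf b_i\rangle}{m}\to0. \tag{16}
$$

These variables are bounded, so the convergence holds in mean as well as in probability.

*Step 3: Both decoders succeed in the test experiment.* Fix $j$ and define a reference experiment. At each stage, draw $\mathbf Y_{j,i}$ from the true channel with input $O_i\mathbf X$. Then draw the other output from the same conditional law as in the test experiment. Compute the classes by the same functions of the history and the messages.

In the reference experiment, $\mathbf Y_j-\mathbf X$ is white Gaussian noise of variance $\sigma_j^2$, independent of the messages. So the error probability of $g_j$ there is $P_{e,j}$.

The log-likelihood ratio of the test experiment to the reference experiment is

$$
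\Lambda_j=\sum_{i=1}^L\Big[\frac{\|\mathbf Y_{j,i}-O_i\mathbf X\|^2}{2\sigma_j^2}-\frac{\|\mathbf Z_{j,i}\|^2}{2}-\frac m2\ln\ell_j(\hat p_i)\Big].
$$

Consider the $i$th term in the test experiment. By (15), (16) and the law of large numbers, it equals $m(D+o(1))$ in probability, where $D\le E_j$ is the divergence (4) of layer $j$ at $\hat p_i$. Since $Lm\le(1-\epsilon)n$, the error probability in the test experiment is at most

$$
\Pr\{\Lambda_j>(1-\epsilon/2)nE_j\}+e^{(1-\epsilon/2)nE_j}P_{e,j}\ \longrightarrow\ 0.
$$

From now on all information quantities refer to the test experiment.

*Step 4: The first rate.* The last block contributes to either receiver at most

$$
\Delta\triangleq\frac{\mathbb E\|O_{L+1}\mathbf X\|^2}{2\sigma_1^2}=\frac{\epsilon ns^2}{2\sigma_1^2}+o(n)
$$

nats of information. We have

$$
\begin{aligned}
nR_1-o(n)&\overset{a}{\le}I(J_1;\mathbf Y_1\,|\,J_2)\\
&\overset{b}{\le}\sum_{i=1}^L\Big[H(G_i\,|\,\mathcal H_i)+I(J_1;\mathbf Y_{1,i},\mathbf Y_{2,i}\,|\,\mathcal H_i,G_i,O_i)\Big]+\Delta\\
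&\overset{c}{\le}L+\epsilon ns^2+\sum_{i=1}^L\frac m2\,\mathbb E\ln\Big(1+\frac{p_i}{\min_jt_j(\hat p_i)}\Big)+\Delta\\
&\overset{d}{=}\epsilon ns^2+m\sum_{i=1}^L\mathbb E\,\overline C_1(\hat p_i)+\Delta+o(n),
\end{aligned}\tag{17}
$$

where:

(*a*) is Fano's inequality, by Step 3.

(*b*) is the chain rule for the whole history. Each new frame is conditionally independent of $J_1$ and contributes nothing.

(*c*) uses (12), whose right-hand sides telescope. By degradedness, each mutual information equals that of the less noisy observation of $\mathbf b_i$. We bound it by the Gaussian maximum-entropy inequality and Jensen's inequality, using $\mathbb E[\|\mathbf b_i\|^2\,|\,\mathcal H_i,G_i]\le mp_i$.

(*d*) follows from (16).

*Step 5: The second rate.* The history $\mathcal H_i$ contains $J_2$ and the earlier outputs. Given $O_1,\dots,O_i$, the later frames are independent of the first $i$ stages. Fano's inequality and the chain rule, conditioned on $O$, therefore give

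$$
nR_2-o(n)\le\sum_{i=1}^L\Big[h(\mathbf Y_{2,i})-h(\mathbf Y_{2,i}\,|\,\mathcal H_i,G_i,O_i)\Big]+\Delta. \tag{18}
$$

The variable $\hat p_i$ has at most $n+1$ values. Condition on it and compare with the Gaussian density of variance $A_2(\hat p_i)$. By (15) and (16),

$$
h(\mathbf Y_{2,i})\le\ln(n+1)+\mathbb E\Big[\frac m2\ln\big(2\pi A_2(\hat p_i)\big)+\frac{\|\mathbf Y_{2,i}\|^2}{2A_2(\hat p_i)}\Big]
=\frac m2\,\mathbb E\ln\big(2\pi eA_2(\hat p_i)\big)+o(n).
$$

Given $(\mathcal H_i,G_i)$, the vector $\mathbf V_i$ is $(\epsilon,r_i)$-spread and independent of $O_i$. Lemma 3 with $t=t_2(\hat p_i)$, followed by (16), gives

$$
\begin{aligned}
h(\mathbf Y_{2,i}\,|\,\mathcal H_i,G_i,O_i)&\ge\frac m2\,\mathbb E\ln\Big[2\pi e\,\ell_2\sigma_2^2\Big(1+\frac{p_i}{t_2}\Big)\Big]-m\epsilon\\
&=\frac m2\,\mathbb E\ln\big(2\pi eB_2(\hat p_i)\big)-m\epsilon+o(n).
\end{aligned}
$$

Since $C_2=\frac12\ln(A_2/B_2)$, inequality (18) becomes

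$$
nR_2\le m\sum_{i=1}^L\mathbb E\,C_2(\hat p_i)+\epsilon n+\Delta+o(n). \tag{19}
$$

Let $\hat p=\hat p_i$ with $i$ uniform on $\{1,\dots,L\}$. Divide (17) and (19) by $n$ and use $Lm\le n$. The lemma follows for small $\epsilon$ and large $n$. $\square$

## VII. Superposition codes

**Lemma 5 (Random coding for one layer).** *Fix a layer with $u>0$ and a value $k\in(0,1)$ with $\rho<1$. Draw $M$ independent points uniformly on the sphere of squared radius $nu$ in $\mathbb R^n$. Let $\mathbf u$ be the transmitted point, and let the receiver observe $\mathbf y=\mathbf u+\mathbf v+\sigma\mathbf Z$. Here $\mathbf v\perp\mathbf u$, $\ \|\mathbf v\|^2=np$, and $\mathbf v$ depends only on $\mathbf u$ and independent randomness. For large $n$, maximum-correlation decoding has expected error probability at most*

$$
M^{\rho n/(n-1)}\,e^{-n(D+\rho I)}.
$$

*Proof:* Let $\varphi$ be the smaller of $\pi/2$ and the angle between $\mathbf u$ and $\mathbf y$. A competitor has at least the correlation of $\mathbf u$ with probability at most $\sin^{n-1}\varphi$. Indeed, the convex hull of a unit-sphere cap of angle $\varphi$ lies in a ball of radius $\sin\varphi$, and surface area is monotone on convex bodies.

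By Bayes' rule,

$$
\imath(\xi,y)=I+\frac{\xi^2}{2u}-\frac{A}{2uB}\Big(\xi-\frac{ku}{A}\,y\Big)^2.
$$

The squared distance from $\mathbf u$ to any nonnegative multiple of $\mathbf y$ is at least $nu\sin^2\varphi$. Hence

$$
\frac1n\sum_{i=1}^n\imath(u_i,y_i)\le\frac12\ln\frac AB+\frac12-\frac{A}{2B}\sin^2\varphi\le-\ln\sin\varphi.
$$

Apply the union bound, and then $\min\{1,x\}\le x^{\rho n/(n-1)}$, which holds for large $n$. The expected error probability is at most

$$
M^{\rho n/(n-1)}\ \mathbb E\exp\Big\{-\rho\sum_i\imath(u_i,y_i)\Big\}.
$$

By (5), the expectation over the noise equals $\exp\{-\sum_iQ(u_i,v_i)\}$. This is $e^{-n(D+\rho I)}$, because $(\mathbf u,\mathbf v)$ has the same empirical second moments as $(U,V)$. $\square$

**Lemma 6 (Achievability).** *Let $0<p<s^2$. The pair $(C_1(p),C_2(p))$ is $(E_1,E_2)$-achievable if $E_1\le E_2$ and $\rho_1(p),\rho_2(p)<1$. It is also achievable in case (a) of Theorem 2, for sufficiently small $E_0$.*

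*Proof:* Lemma 5 for layer 1, at length $n-1$, gives a spherical satellite code of limiting rate $C_1(p)$ and exponent $E_1$. Scale it up to squared norm $np$, which cannot increase its minimal error probability.

Draw the cloud centers as in Lemma 5 for layer 2. Embed the satellite code isometrically in the hyperplane orthogonal to each center, and transmit center plus satellite. Every codeword has squared norm $ns^2$, and receiver 2 attains the exponent $E_2$.

Receiver 1 first decodes the center. It then projects onto the corresponding hyperplane and decodes the satellite. It can simulate receiver 2 by adding noise, so its first step has exponent at least $E_2$. Its maximum-likelihood decoder does at least as well as this procedure. This proves the first assertion.

In case (a), $k_j\to1$ and $\rho_j\to0$ uniformly on $\mathcal P$ as $E_0\to0$. To remove the condition $E_1\le E_2$, apply Lemma 5 also to the layer $(s^2-p,p,\sigma_1^2)$. Since $\sigma_1<\sigma_2$, there is a fixed $k<1$ for which $\rho<1$ and $I>C_2^0(p)\ge C_2(p)$ throughout $\mathcal P$. So the first step of receiver 1 has exponent at least $\min_{\mathcal P}D>0$. Take $E_0$ below this number. By Markov's inequality, one choice of centers serves both receivers. $\square$

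## Appendix

**Lemma 7 (Supporting line).** *Condition (9) holds for some $\mu>0$ in case (a) of Theorem 2, for sufficiently small $E_0$. It also holds for all $E_1,E_2\in(0,1/2]$ under the assumptions of case (b) on $p$ and the channel, with a sufficiently large constant.*

*Proof:* Where $k_1,k_2>0$, equations (6) and (7) with $dD=0$ give

$$
C_1'(q)=\frac{k_1}{2(\sigma_1^2+k_1q)},\qquad C_2'(q)=-\frac{k_2}{2(\sigma_2^2+\ell_2q)}.
$$

Define

$$
\mu(q)\triangleq-\frac{C_2'(q)}{C_1'(q)}=\frac{k_2(\sigma_1^2+k_1q)}{k_1(\sigma_2^2+\ell_2q)},\qquad
\Psi(q)\triangleq\mu(p)\,\overline C_1(q)+C_2(q).
$$

Where also $t_1<t_2$, we have $\overline C_1=C_1$ and $\Psi'(q)=C_1'(q)\,[\mu(p)-\mu(q)]$. It therefore suffices to find an interval $\mathcal Q\ni p$ such that:

(i) on $\mathcal Q$ we have $k_j>0$, $\ t_1<t_2$ and $\mu'>0$;

(ii) outside $\mathcal Q$ we have $\Psi(q)\le\Psi(p)$.

We use two preliminary facts. First, (4) gives

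$$
\ell_j-1-\ln\ell_j\le2E_j\qquad\text{for all }q. \tag{20}
$$

Since $k_j\le1\le\ell_j$, it follows that, whenever $\ell_2\le\sigma_2^2/\sigma_1^2$,

$$
\Psi(q)\le\mu(p)\,C_1^0(q)+C_2^0(q). \tag{21}
$$

Second, for a general layer put $\nu=\sigma^2/u$, $\ \theta=p/\sigma^2$ and $z=(1-k)/\nu$. Then

$$
k=1-\nu z,\qquad(\ell-1)(1+\ell\theta)=(1-\nu z)z,\qquad 2D=\nu z^2+\theta(\ell-1)^2+\ell-1-\ln\ell. \tag{22}
$$

These relations are smooth also at $\nu=0$. While $k>0$, the quantity $2D$ is $z^2$ times a smooth positive function, so $\sqrt{2D}$ is smooth for $z\ge0$. Its derivative in $z$ is positive at $z=0$. It is positive at $\nu=0$ by (22), and elsewhere by Lemma 1. By the implicit function theorem, the solution $z$ of $D=E$ is a smooth function of $(\sqrt E,\nu,\theta)$ on the set where these three variables are nonnegative and $2E\nu<1$.

*Case (a).* Let $\mathcal Q\subset(0,s^2)$ be a compact interval containing $\mathcal P$ in its interior. As $E_1,E_2\to0$, smoothness shows that $k_j$ and $\ell_j$ tend to $1$ in $C^1(\mathcal Q)$. Thus $t_j\to\sigma_j^2$ and $C_j\to C_j^0$ uniformly on $\mathcal Q$, and

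$$
\mu(q)\to\mu_0(q)\triangleq\frac{\sigma_1^2+q}{\sigma_2^2+q}\qquad\text{in }C^1(\mathcal Q).
$$

Since $\mu_0'>0$, property (i) holds for small exponents.

The function $\mu_0(p)C_1^0(q)+C_2^0(q)$ has its unique maximum at $q=p$. By compactness, its values outside $\mathcal Q$ fall short of this maximum by a positive amount, uniformly in $p\in\mathcal P$. By (20), inequality (21) holds for all $q$ once $E_2$ is small. Together with the convergence of $\mu(p)$ and $C_j(p)$, this gives (ii).

*Case (b).* By scaling we may take $\sigma_2=1$. Let $\sigma_1\to0$ and $s\to\infty$. By (20), $\ell_j<4$ for all $q$.

On any fixed compact interval in $(0,\infty)$, the parameters $\nu_1=\sigma_1^2/q$ and $\nu_2=1/(s^2-q)$ tend to zero together with their derivatives. Hence $k_j\to1$ and $\ell_2\to\ell^*$ in $C^1$, uniformly in $E_1,E_2\le1/2$, where $\ell^*(q)\ge1$ solves

$$
q(\ell^*-1)^2+\ell^*-1-\ln\ell^*=2E_2.
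$$

The function $\ell^*$ is nonincreasing. So $\mu$ converges in $C^1$ to $1/(q^{-1}+\ell^*(q))$, whose derivative is at least $(1+4q)^{-2}$. Also $t_1\to0$, while $t_2>1/4$. Thus (i) eventually holds on any fixed compact interval $\mathcal Q\subset(0,\infty)$.

For $p\in\mathcal P$, the number $\mu(p)$ eventually stays in a compact subinterval of $(0,1)$ that depends only on $\mathcal P$. Eventually also $k_j(p)\ge1/2$, which with $\ell_j<4$ gives $C_j(p)\ge C_j^0(p)-\ln8$. For $\sigma_1^2\le1/4$, inequality (21) then yields

$$
\Psi(q)-\Psi(p)\le\frac{\mu(p)}2\ln\frac{\sigma_1^2+q}{\sigma_1^2+p}-\frac12\ln\frac{1+q}{1+p}+2\ln8.
$$

There are constants $q_-<\min\mathcal P$ and $q_+>\max\mathcal P$, positive and depending only on $\mathcal P$, such that the right-hand side is negative if $q\ge q_+$, and also if both $q$ and $\sigma_1^2$ are at most $q_-$. Taking $\mathcal Q=[q_-,q_+]$ gives (ii). $\square$
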